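# Exact Asymptotic Minimax Risk for Regression with General Constraints and General Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sankaranarayanan, Hrytsenko, Rotter, Sofer and Mukherjee (2025) found the minimax risk of random design linear regression under affine constraints, and evaluated its limit for designs that behave like Gaussian ones. We determine the asymptotic minimax risk, including its constant, for general constraint sets and for every covariate law with bounded kurtosis in all directions, when the dimension is at most proportional to the sample size. Unbounded sets must stay near an affine subspace on which least squares is well conditioned. Gaussian universality fails in this class of designs, and no single effective noise level describes the problem. The answer instead involves a Gaussian location model whose precision matrix is selected by minimizing a potential over functions on the covariate space. For convex or star-shaped constraints the formula is exact up to $o(1)$. For other sets it holds up to an arbitrarily small relative change in the sample size. We derive explicit formulas for approximate linear constraints and for box constraints.

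**Keywords:** Constrained linear regression; Heterogeneous covariates; Minimax risk; Mutual information; Proportional asymptotics.

## 1 Introduction

### 1.1 Motivation

Suppose that external information confines a regression vector $\beta\in\mathbb R^p$ to a set $K$. For Gaussian errors and $K=\{\beta:A\beta=\mathbf c\}$, Theorem 1 of Sankaranarayanan et al. (2025) shows that constrained least squares is minimax. Its risk is $\sigma^2\,\mathbb E\,\mathrm{Tr}\big(\sum_iN^TX_iX_i^TN\big)^{-1}$, where the columns of $N$ are an orthonormal basis of $\ker A$. Their Corollary 1 evaluates this risk when $p/n$ converges and quadratic forms in the covariates concentrate.

Their genetic application suggests two extensions. The constraints come from a reference study, so one really knows only that $\|A\beta-\mathbf c\|$ is small. The target cohort is multi-ethnic, so the covariates follow a mixture law, for which quadratic forms need not concentrate. The two issues interact. A mixture design can be harder than the Gaussian design of equal covariance under an exact constraint, and easier under an approximate one (Section 4.2).

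This paper treats both issues together. Its contributions are:

(i) a formula for the asymptotic minimax risk over general $K$, with no independence, concentration or invariance assumption on the coordinates of the covariates;

(ii) an estimator that attains it;

(iii) a matrix fixed point formula for approximate linear constraints, which contains the affine case;

(iv) a scalar formula for box constraints under scale mixture designs.

### 1.2 Literature

The affine result builds on Mourtada (2022), who computed the unconstrained minimax risk for every design. Beyond affine sets, Dicker (2016) obtained sharp asymptotics over spheres for Gaussian designs. Pathak, Wainwright and Xiao (2024) treat ellipsoids under general designs, and Prasadan and Neykov (2024) treat star-shaped classes. These two general characterizations hold up to constant factors. Han (2023) expresses the risk of convex constrained least squares under Gaussian design through a sequence model. That result describes one estimator and gives no minimax lower bound.

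For Gaussian covariates, our potential reduces to the replica potential of Tanaka (2002). The corresponding Bayes risk formula was proved, for priors with independent coordinates or blocks, by Reeves and Pfister (2019), Barbier, Macris, Dia and Krzakala (2020), and Barbier, Krzakala, Macris, Miolane and Zdeborová (2019). The last paper allows designs with independent entries. Barbier, Macris, Maillard and Krzakala (2018) allow certain products of random matrices. Yaskov (2016) showed that concentration of quadratic forms is necessary for the Marchenko–Pastur law to hold for all projections of a design. Spectral equivalents outside that class are given by El Karoui (2009) for elliptical laws and by Benaych-Georges and Couillet (2016) for Gaussian mixtures. We know of no published sharp minimax formula covering general constraints together with designs outside that class.

Several ideas in the proofs are borrowed. Computing the information in one new observation by a conditional central limit theorem is due to Reeves and Pfister (2019). Exchanging observations for Gaussian side information follows the adaptive interpolation of Barbier and Macris (2019) and the Hamilton–Jacobi viewpoint of Mourrat (2021). Our quadratic penalty is the usual device from the theory of viscosity solutions. Stabilizing a posterior with a little side information appears in Montanari (2008). The smoothing step in Lemma 5 is inspired by Latała (2006), and the lattice comparisons are those of Topkis (1978).

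### 1.3 Notations

We write $\|v\|_H^2=v^THv$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\preceq$ is the positive semidefinite order. For a function $a$ of the covariate, $\|a\|_2$ is its $L^2$ norm under the covariate law. Shannon and differential entropy are $\mathsf H$ and $\mathsf h$. The letter $g$ denotes a standard Gaussian vector. Constants $c,C>0$ do not depend on $n$ and may change between lines. All priors have finite second moment.

### 1.4 Organization

Section 2 defines the problem. Section 3 introduces the auxiliary Gaussian model and the estimator. Section 4 states the results, and Section 5 discusses their limits. Proofs are in Appendix A, and Appendix B verifies the assumptions for standard designs.

## 2 Setup

We observe independent pairs $(X_i,y_i)$, $i\le n$, with
$$y_i=X_i^T\beta+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma^2)\text{ independent of }X_i,\qquad\beta\in K .$$
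The $X_i$ are copies of $X\in\mathbb R^p$, and $\Sigma=\mathbb E XX^T$. The variance $\sigma^2>0$ is fixed. The dimension, the law of $X$ and the nonempty Borel set $K$ may vary with $n$.

Fix constants $M\ge1$ and $\kappa\in(0,1)$. Let $L$ be an affine subspace that carries the unbounded directions of $K$, and define the event
$$\mathcal E=\Big\{\sum_{i\le\kappa n}(v^TX_i)^2\ge \frac nM\|v\|_\Sigma^2\ \text{ for all }v\in L-L\Big\}.$$
The minimax risk is
$$R_n(K)=\inf_{\hat\beta}\sup_{\beta\in K}\mathbb E\big[\|\hat\beta-\beta\|^2\,1_{\mathcal E}\big].$$
For bounded $K$ we take $L$ to be a point, and then $1_{\mathcal E}=1$. For unbounded $K$ some such event is needed, because a discrete design is singular with positive probability.

## 3 Methods

### 3.1 The Auxiliary Gaussian Model

For $S\succ0$, let $Z_S\sim\mathcal N(\beta,S^{-1})$. Under a prior $\Pi$, write $\mathcal I_\Pi(S)$ for the mutual information between $\beta$ and $Z_S$, and put $V_\Pi(S)=\mathbb E\,\mathrm{Cov}(\beta\mid Z_S)$.

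A *profile* is a bounded measurable function $s:\mathbb R^p\to(0,\infty)$. It defines a precision matrix $S[s]=\mathbb E[s(X)XX^T]$. For a nominal sample size $\nu>0$, let $s_\nu$ be any minimizer of the potential
$$\Psi_\nu(s)=2\,\mathcal I_\Pi(S[s])+\mathbb E\big[\sigma^2s(X)-\nu\log s(X)\big].$$
Minimizers exist, and each one satisfies
$$s_\nu(x)=\frac{\nu}{\sigma^2+x^TV_\Pi(S[s_\nu])\,x}.\tag{1}$$
An observation at $x$ is thus discounted according to the remaining uncertainty about $x^T\beta$. Equation (1) can have several solutions, and the potential selects among them. Define
$$r_\nu(\Pi)=\mathrm{Tr}\,V_\Pi(S[s_\nu]),\qquad \rho_\nu(K)=\sup_{\Pi:\,\Pi(K)=1}\ \inf_{F:\,\Pi(F)\ge1/n}r_\nu\big(\Pi(\cdot\mid F)\big).\tag{2}$$
The conditioning is present because a mixture of priors of unequal difficulty is not described by one profile. No random design matrix enters (2).

### 3.2 The Estimator

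Fix a tolerance $\eta$, a large radius $R$ and a small $\zeta>0$. Put $k=\lceil(1-\eta/2)n\rceil$ and $S=3\zeta n\Sigma/\sigma^2$.

1. Compute the least squares fit $\tilde\beta$ over $L$ from the first $\lfloor\kappa n\rfloor$ observations.
2. Take a nearly minimax rule for the experiment consisting of the first $k$ observations and $Z_S$.
3. Since $Z_S$ is unavailable, apply that rule to $\lceil e^{4\zeta R^2n}\rceil$ independent draws from $\mathcal N(\tilde\beta,S^{-1})$. Project the outputs onto a ball around $\tilde\beta$.
4. Select one output using the remaining $n-k$ observations.

Appendix A.1 specifies the ball and the selection rule.

## 4 Properties of Estimators

**Assumption 1 (Dimension).** $p\le Mn$.

**Assumption 2 (Design).** $\Sigma\succeq I/M$, and $\mathbb E(v^TX)^4\le M\|v\|_\Sigma^4$ for all $v$.

**Assumption 3 (Unbounded directions).** $\inf_{x\in L}\|\beta-x\|_\Sigma^2\le M$ for all $\beta\in K$, and $\mathbb P(\mathcal E)\to1$.

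**Remark.** Assumption 2 holds for every design whose whitened version is uniformly sub-Gaussian. Appendix B shows that the designs of Sankaranarayanan et al. (2025) satisfy Assumption 2, and that for them $\mathbb P(\mathcal E)\to1$ whenever $\limsup\dim L/n<\kappa$ and $M$ is large enough.

### 4.1 General Constraints

**Theorem 1.** *Under Assumptions 1–3, for every fixed $\eta\in(0,(1-\kappa)/2)$ and all large $n$,*
$$\rho_{(1+\eta)n}(K)-\eta\ \le\ R_n(K)\ \le\ \rho_{(1-\eta)n}(K)+\eta .$$
*The estimator of Section 3.2 attains the upper bound. If $K$ is star-shaped, and in particular if it is convex, then*
$$R_n(K)=\rho_n(K)+o(1).$$

**Remark.** Prediction loss is covered by whitening the covariates. The indicator $1_{\mathcal E}$ can be dropped whenever $\|\tilde\beta-\beta\|_\Sigma^2$ is uniformly integrable over $n$ and $\beta\in K$, as it is for Gaussian covariates.

### 4.2 Approximate Linear Constraints

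For $A\in\mathbb R^{q\times p}$ and a $q\times q$ matrix $\Gamma\succeq0$, put
$$V_\Gamma(S)=S^{-1}-S^{-1}A^T(AS^{-1}A^T+\Gamma)^{-1}AS^{-1}.$$

**Corollary 1.** *Let $K=\{\beta:\|A\beta-\mathbf c\|\le\delta\}$, where $\delta\ge0$ is fixed, $AA^T\succeq I/M$ and $\Sigma\preceq MI$. Suppose that Assumptions 1–3 hold with $L=\{A\beta=\mathbf c\}$. For large $n$ and $\mathrm{Tr}\,\Gamma\le\delta^2$, the equation*
$$S=n\,\mathbb E\left[\frac{XX^T}{\sigma^2+X^TV_\Gamma(S)X}\right]\tag{3}$$
*has a unique positive definite solution $S_\Gamma$, and*
$$R_n(K)=\sup_{\Gamma\succeq0,\ \mathrm{Tr}\,\Gamma\le\delta^2}\mathrm{Tr}\,V_\Gamma(S_\Gamma)+o(1).$$

**Remark.** Take $\delta=0$ and suppose that quadratic forms concentrate. Then $X^TV_0X$ can be replaced by $\mathrm{Tr}\,\Sigma V_0$ in (3), which gives $S_0=(n-p+q)\Sigma/\sigma^2+o(n)$. This recovers the limit in Corollary 1 of Sankaranarayanan et al. (2025).

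**Remark.** The Gaussian design bounds the general case in neither direction. Let $\sigma=1$, $p-q=n/4$, $A=[I_q:0]$ and $\mathbf c=0$. Let $X$ equal $\sqrt2(g,0)$ or $\sqrt2(0,g')$ with equal probabilities, where the blocks have sizes $q$ and $p-q$. Then $\Sigma=I$.

In (3) the first block contributes a risk $t\le\delta^2$. For $\Gamma=\delta^2I/q$, this contribution tends to $\delta^2$ as $q/n$ grows. The second block contributes $1/2$ under the mixture and $(1+t)/3$ under $\mathcal N(0,I)$. For large $q/n$ the two minimax risks are therefore close to $\delta^2+1/2$ and $\delta^2+(1+\delta^2)/3$. Their order reverses at $\delta^2=1/2$.

### 4.3 Box Constraints

Let $X=\xi X'$. The entries of $X'$ are independent and standardized, with bounded fourth moments. The scalar $\xi$ is independent of $X'$ and has a fixed law with $\mathbb E\xi^2=1$ and $\mathbb E\xi^4<\infty$. Put $\psi(t)=\mathbb E[\xi^2/(\sigma^2+\xi^2t)]$ for $t\ge0$.

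For a law $\mu$ on $\mathbb R$, let $m_\mu(\lambda)$ be the Bayes risk for estimating $b\sim\mu$ from an observation distributed as $\mathcal N(b,1/\lambda)$. For a function $m$, define
$$\Phi_{m,\alpha}(\lambda)=\int_\lambda^{1/(\alpha\sigma^2)}\big[\psi^{-1}(\alpha x)-m(x)\big]dx,\qquad0<\lambda\le\frac1{\alpha\sigma^2}.$$

**Corollary 2.** *Let $p/n\to\alpha\in(0,\infty)$ and $K=\{\beta:\sqrt p\,\beta_j\in J\text{ for all }j\}$, where $J$ is a compact interval. Then*
$$R_n(K)\to\sup\big\{m_\mu(\lambda):\ \mu(J)=1,\ \lambda\text{ minimizes }\Phi_{m_\mu,\alpha}\big\}.$$

## 5 Discussion

Theorem 1 is asymptotic and its error is additive. It is informative when the risk has constant order, and it does not replace the finite sample identity available for affine sets. Evaluating (2) for a particular $K$ remains a variational problem, which the corollaries reduce to explicit form in two cases. The estimator uses the law of $X$ and is not computationally efficient. We do not address non-Gaussian errors or the construction of confidence sets.

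## A Proof of Results

We whiten and rescale, so that $y=w^T\theta+\epsilon$ with $\mathbb Eww^T=I$ and $\sigma=1$. Up to a fixed factor, the loss is $\|\cdot\|_B^2$ with $0\prec B\preceq I$, and $r_\nu(\Pi)=\mathrm{Tr}\,BV_\Pi(S[s_\nu])$. After a translation, $L$ is a linear subspace of dimension $d$. Enlarging $M$ if necessary, every prior on $K$ lies in the class $\mathcal P$ of priors with $\mathbb E\,\mathrm{dist}(\theta,L)^2\le M$. Limits are proved along arbitrary sequences of the objects involved, so they hold uniformly.

Let $\mathcal F(k,S)$ be generated by $k$ regression observations and $Z_S$. Write $G(k,S)$ for its mutual information with $\theta$ and $V(k,S)$ for the mean posterior covariance. Put $t(k,S)=\mathrm{Tr}\,V(k,S)$.

Independent Gaussian observations of precisions $S$ and $S'$ are equivalent to one of precision $S+S'$. Hence $V(k,S)$ decreases in $S$. Also $V(k,S)\preceq S^{-1}$. The I-MMSE identity (Palomar and Verdú, 2006) states that $\nabla_SG=V/2$.

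For a fresh observation $(w,y)$, put
$$\Delta_k(S)=G(k+1,S)-G(k,S)=\mathsf h(y\mid w,\mathcal F(k,S))-\mathsf h(\epsilon).$$
Conditioning reduces entropy, so $\Delta_k(S)$ decreases in $k$ and in $S$. With $\ell(b)=(b-1-\log b)/2$, the maximum entropy bound and calculus give
$$\Delta_k(S)\le\tfrac12\mathbb E\log(1+w^TV(k,S)w),\qquad \tfrac12\log(1+v)=\min_{0<b\le1}\{\ell(b)+bv/2\}.\tag{4}$$
The minimum is attained at $b=1/(1+v)$. Finally, $\Psi_{\nu,\Lambda}$ denotes $\Psi_\nu$ with $\mathcal I_\Pi(\Lambda+S[s])$ in place of $\mathcal I_\Pi(S[s])$.

### A.1 Proof of Theorem 1

The argument has four parts:

- showing that the matrices $S[a]$ form an almost finite dimensional family;
- cutting a prior into pieces on which information concentrates;
- computing the Bayes risk of each piece in the presence of weak side information;
- removing the side information.

We state four lemmas and deduce the theorem from them.

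**Lemma 1.**

(a) $\|S[a]\|_{\rm op}\le\sqrt M\|a\|_2$ *for $a\in L^2$.*

(b) *If $a\ge0$ and $\mathbb P(a(w)\le\tau)\le1/(4M)$, then $S[a]\succeq\tau I/2$.*

(c) *For each $r\ge1$ there is an orthogonal projection $P_r$ on $L^2$, of rank at most $r$, such that $\|S[a-P_ra]\|_F\le Mr^{-1/4}\sqrt n\,\|a\|_2$ for all $a$.*

**Lemma 2.** *Let $\Pi\in\mathcal P$, let $(1+\kappa)n/2\le\nu<\nu'\le2n$, and let $n$ be large.*

(a) $\mathbb E\log(\nu/s_\nu)\le C$ *and $S[s_\nu]\succeq c_1nI$ for a constant $c_1>0$. In particular, $\mathrm{Tr}\,V_\Pi(S[s_\nu])\le C$.*

(b) *For $\Lambda\succeq0$, every minimizer of $\Psi_{\nu',\Lambda}$ is at least $s_\nu$. In particular, $r_\nu$ and $\rho_\nu$ decrease in $\nu$.*

(c) *For each $\eta>0$ there is $\varepsilon>0$ with the following property. If $\nu'-\nu\ge\eta n$, $s\le\nu$ and $\Psi_\nu(s)\le\min\Psi_\nu+\varepsilon n$, then $S[s]+\varepsilon nI\preceq S[s_{\nu'}]$.*

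(d) *For each $\gamma\in(0,1)$ there is $\eta>0$ such that $\rho_{\nu'}(K)\ge\gamma^2\rho_\nu(K)$ whenever $K$ is star-shaped and $\nu'-\nu\le\eta n$.*

Fix $\zeta\in(0,1)$ and put $z=\zeta n$. Define
$$\mathcal S=\big\{\Lambda-\tfrac z2I+S[a]:\ \Lambda\in\{zI,\,zI+zB\},\ a\ge0,\ \|a\|_2\le4n\big\}.$$
Let $D_\theta(k,S)$ be the Kullback–Leibler divergence between the law of the data generating $\mathcal F(k,S)$ given $\theta$ and their marginal law under $\Pi$. Its mean is $G(k,S)$. Put $\bar D_\theta(k,S)=D_\theta(k,S)-D_\theta(0,zI/2)$ and
$$\omega(\Pi)=\frac1n\sup_{k\le n,\ S\in\mathcal S}\mathbb E\big|\bar D_\theta(k,S)-\mathbb E\bar D_\theta(k,S)\big|.$$
A *label* is a countably valued function $T$ of $\theta$. We write $\Pi_T$ for the prior conditioned on $T$.

**Lemma 3.** *Every prior has a label $T_1$ with $\mathsf H(T_1)=o(\log n)$ and the following property. If a label $T$ determines $T_1$ and $\mathsf H(T)=O(\log n)$, then $\mathbb E\,\omega(\Pi_T)\to0$.*

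**Lemma 4.** *If $\omega(\Pi)\to0$, $1\le k\le n$ and $\Lambda\in\{zI,zI+zB\}$, then*
$$2G(k,\Lambda)=\min_s\Psi_{k,\Lambda}(s)+k\log k-k+o(n).$$

**Bayes risks.** Let $\Pi\in\mathcal P$ with $\omega(\Pi)\to0$. Let $s^\circ$ and $s'$ minimize $\Psi_{k,zI}$ and $\Psi_{k,zI+zB}$ respectively. The I-MMSE identity and $B\preceq I$ give
$$z\,\mathrm{Tr}\,BV(k,2zI)\le2G(k,zI+zB)-2G(k,zI)\le z\,\mathrm{Tr}\,BV(k,zI),$$
$$z\,\mathrm{Tr}\,BV_\Pi(2zI+S[s'])\le\min\Psi_{k,zI+zB}-\min\Psi_{k,zI}\le z\,\mathrm{Tr}\,BV_\Pi(S[s^\circ]).$$
By Lemma 4 the two middle terms differ by $o(n)$. For $k=\lceil(1-\eta/2)n\rceil$, Lemma 2(b) then yields
$$\mathrm{Tr}\,BV(k,2zI)\le r_{(1-\eta)n}(\Pi)+o(1).\tag{5}$$
For $k=n$, Lemma 2(a) gives
$$\Psi_n(s')\le\Psi_{n,zI+zB}(s')\le\Psi_{n,zI+zB}(s_n)\le\Psi_n(s_n)+Cz,$$
where $C$ does not depend on $\zeta$. For small enough $\zeta$, Lemma 2(c) therefore yields
$$\mathrm{Tr}\,BV(n,zI)\ge r_{(1+\eta)n}(\Pi)-o(1).\tag{6}$$

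**Lower bound.** Choose $\Pi$ within $o(1)$ of the supremum defining $\rho_{(1+\eta)n}(K)$. The cells of $T_1$ with mass below $1/n$ have total mass at most $\mathsf H(T_1)/\log n\to0$. Hence some cell $F$ has $\Pi(F)\ge1/n$ and $\omega(\Pi(\cdot\mid F))\to0$.

Use the prior $\Pi(\cdot\mid F)$ and reveal $Z_{zI}$. The event $\mathcal E^c$ is observed and is independent of $Z_{zI}-\theta$. Comparing the posterior mean with the estimator $Z_{zI}$ shows that $\mathcal E^c$ contributes at most $(p/z)\mathbb P(\mathcal E^c)$ to the Bayes risk. By (6), $R_n(K)\ge\rho_{(1+\eta)n}(K)-o(1)$.

**Upper bound with side information.** Write $\rho=\rho_{(1-\eta)n}(K)$ and $k=\lceil(1-\eta/2)n\rceil$. Let $\Pi$ have finite support in $K$. By (2), each cell of $T_1$ contains a set of relative mass at least $1/n$ whose conditional prior has $r_{(1-\eta)n}\le\rho$. Remove that set and repeat until the cell is exhausted. The step at which $\theta$ is removed has mean at most $n$, and so has entropy at most $\log(en)$. Together with $T_1$, it defines a label $T$ to which Lemma 3 applies.

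By (5), the Bayes risk given $T$ and $\mathcal F(k,2zI)$ is at most $\rho+o(1)$. Here the exceptional cells are harmless, since every such risk is at most $p/z$.

Let $\hat\theta_v^T$ and $\hat\theta_v$ be the posterior means given $\mathcal F(k,vI)$, with and without $T$. The I-MMSE identity and the chain rule give
$$\int_{2z}^{3z}\mathbb E\|\hat\theta_v^T-\hat\theta_v\|^2dv\le2\mathsf H(T).$$
So the Bayes risk given $\mathcal F(k,3zI)$ alone is at most $\rho+o(1)$, uniformly in $\Pi$.

The minimax theorem now gives an estimator with this risk bound on any finite subset of $K$. Fix $\theta_0\in K$. For each $\theta$, the estimators that obey the bound at $\theta$ form a convex subset of $L^2(\mathbb P_{\theta_0})$. It is closed, by Fatou's lemma and mutual absolute continuity. For $\theta=\theta_0$ it is also bounded. By weak compactness, a single estimator $\check\theta$ obeys the bound on all of $K$.

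**Removing the side information.** Let $\tilde\theta$ be the fit in step 1 of Section 3.2, and let $\theta_\perp$ be the component of $\theta$ orthogonal to $L$. On $\mathcal E$,
$$\|\tilde\theta-\theta\|^2\le M+\frac Mn\sum_{i\le\kappa n}(\epsilon_i+w_i^T\theta_\perp)^2 .$$
The right side has bounded second moment. We can therefore choose $R$ such that
$$4\,\mathbb E\big[\|\tilde\theta-\theta\|^2;\ \mathcal E,\ \|\tilde\theta-\theta\|>R\big]\le\eta/4 .$$
Let $\theta_j$, for $j\le\lceil e^{4zR^2}\rceil$, be the output of $\check\theta$ when $Z_{3zI}$ is replaced by $\tilde\theta+g_j/\sqrt{3z}$, projected in $\|\cdot\|_B$ onto $\{x:\|x-\tilde\theta\|_B\le R\}$. Whichever $\theta_j$ is selected, the event $\|\tilde\theta-\theta\|>R$ contributes at most $\eta/4$ to the risk.

Now condition on the first $k$ observations and suppose that $\|\tilde\theta-\theta\|\le R$. Let $\bar r$ be the conditional risk of $\check\theta$. Projection reduces the loss and bounds it by $4R^2$. By Markov's inequality, the set of values of $Z_{3zI}$ that give projected loss at most $\bar r+\eta/4$ has probability at least $c=\eta/(16R^2+\eta)$. By Cauchy–Schwarz, this set has probability at least $c^2e^{-3zR^2}$ under $\mathcal N(\tilde\theta,I/(3z))$. So with probability $1-o(1)$, some $\theta_j$ has loss at most $\bar r+\eta/4$.

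Put $v_j=B(\theta_j-\tilde\theta)$. Up to a term that does not depend on $j$, the loss of $\theta_j$ is
$$\|\theta_j-\tilde\theta\|_B^2-2v_j^T(\theta-\tilde\theta).$$
For $i>k$, the variable $(w_i^Tv_j)(y_i-w_i^T\tilde\theta)$ has mean $v_j^T(\theta-\tilde\theta)$ and second moment at most $MR^4+R^2$. Truncate it at a large constant and average over $i>k$. By Hoeffding's inequality, the error exceeds $\eta/16$ with probability at most $2e^{-c'n}$, where $c'>0$ does not depend on $\zeta$.

Take $\zeta<c'/(8R^2)$ and select the $\theta_j$ with the smallest estimated loss. By a union bound, with probability $1-o(1)$ its loss is within $\eta/4$ of the best candidate's. The total risk is at most $\rho+3\eta/4+o(1)$.

For star-shaped $K$, parts (a), (b) and (d) of Lemma 2 turn the two bounds into $R_n(K)=\rho_n(K)+o(1)$. ∎

### A.2 Structure of the Design (Proof of Lemma 1)

For unit vectors $u$ and $v$, Hölder's inequality gives $|u^TS[a]v|\le\sqrt M\|a\|_2$. This proves (a), also for complex $a$.

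Applying (a) to $1\{a\le\tau\}$ gives $S[a]\succeq\tau(I-S[1\{a\le\tau\}])\succeq\tau I/2$, which is (b).

For (c), let $w'$ be an independent copy of $w$. Then $\|S[a]\|_F^2=\mathbb E[a(w)a(w')(w^Tw')^2]$. The singular values $\varsigma_1\ge\varsigma_2\ge\cdots$ of the map $a\mapsto S[a]$ therefore satisfy
$$\sum_j\varsigma_j^4=\mathbb E(w^Tw')^4\le M\,\mathbb E\|w\|^4\le M^2p^2\le M^4n^2 .$$
Let $P_r$ project onto the first $r$ singular functions. ∎

### A.3 Properties of the Potential (Proof of Lemma 2)

Replacing $s$ by $s\wedge\nu$ decreases $\Psi_{\nu,\Lambda}$. The set $\{0\le s\le\nu\}$ is weakly compact in $L^2$. On it, the information term is weakly continuous and the other term is convex and lower semicontinuous. So minimizers exist. Differentiating along $se^{ua}$ at $u=0$, for bounded $a$, gives (1).

**(a)** Put $b=s_\nu/\nu\le1$ and $\Theta=\mathbb E\log(1/b)<\infty$. Let the columns of $N$ be an orthonormal basis of $L$, and put $x_i=N^Tw_i$. With sums and products over $i\le\kappa n$, the Cauchy–Binet formula gives
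$$\det\sum b(w_i)x_ix_i^T\ge\prod b(w_i)\,\det\sum x_ix_i^T,\qquad \mathbb E\det\sum b(w_i)x_ix_i^T\le n^d\det(N^TS[b]N).$$
Fix $\kappa'\in(\kappa,(1+\kappa)/2)$. By Markov's inequality, for large $n$ the following three events intersect:

- the event $\mathcal E$;
- $\sum\log(1/b(w_i))\le\kappa'n\Theta$;
- the weighted determinant is at most $e^n$ times its mean.

Hence $-\log\det(N^TS[b]N)\le\kappa'n\Theta+Cn$.

Let $S_u$, $0\le u\le1$, be the segment from $S[s_\nu]$ to $\nu I$. Compare the posterior mean with the $S_u$-orthogonal projection of $Z_{S_u}$ onto $L$. Its variance and bias give
$$\mathrm{Tr}\,\dot S_uV_\Pi(S_u)\le\frac{d}{du}\Big[\log\det(N^TS_uN)+\mathbb E\min_{x\in L}\|\theta-x\|_{S_u}^2\Big].$$
Integrating, $2\mathcal I_\Pi(\nu I)-2\mathcal I_\Pi(S[s_\nu])\le\kappa'n\Theta+Cn$. Comparing $s_\nu$ with the constant profile $\nu$ now gives $\nu\Theta\le\kappa'n\Theta+Cn$, so $\Theta\le C$. Markov's inequality and Lemma 1(b) give $S[s_\nu]\succeq c_1nI$.

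**(b)** Let $s^\circ$ minimize $\Psi_{\nu',\Lambda}$, and let $s$ be any profile with finite potential. Since $V_\Pi$ is decreasing,
$$\mathcal I_\Pi(S[s])-\mathcal I_\Pi(S[s\wedge s^\circ])\ge\mathcal I_\Pi(\Lambda+S[s\vee s^\circ])-\mathcal I_\Pi(\Lambda+S[s^\circ]).$$
The corresponding increments of the other term of the potential are equal. Minimality of $s^\circ$ thus gives
$$\Psi_{\nu'}(s)\ge\Psi_{\nu'}(s\wedge s^\circ).\tag{7}$$
Equivalently,
$$(\nu'-\nu)\,\mathbb E\log_+(s/s^\circ)\le\Psi_\nu(s)-\Psi_\nu(s\wedge s^\circ).\tag{8}$$
Taking $s=s_\nu$ proves (b).

**(c)** Put $\lambda=(\nu'/\nu)^{1/3}$ and $s^\circ=s_{\lambda\nu}$. By (8) for the pair $(\nu,\lambda\nu)$, we have $\mathbb E\log_+(s/s^\circ)\le C\varepsilon$. Since $(s-s^\circ)_+\le\nu\min\{1,\log_+(s/s^\circ)\}$, Lemma 1(a) and part (a) give, for small $\varepsilon$,
$$S[s]+\varepsilon nI\preceq S[s^\circ]+C\sqrt\varepsilon\,nI\preceq\lambda S[s^\circ].$$
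For any profile $a\le s^\circ$, monotonicity of $V_\Pi$ gives
$$\Psi_{\lambda^2\nu}(\lambda s^\circ)-\Psi_{\lambda^2\nu}(\lambda a)\le\lambda\big[\Psi_{\lambda\nu}(s^\circ)-\Psi_{\lambda\nu}(a)\big]\le0 .$$
Applying (8) to the pair $(\lambda^2\nu,\nu')$ yields $\lambda s^\circ\le s_{\nu'}$, which proves (c).

**(d)** Let $\Pi$ be a prior on $K$, and let $\Pi^\gamma$ be its contraction by the factor $\gamma$ towards a star centre. Then $\mathcal I_{\Pi^\gamma}(S)=\mathcal I_\Pi(\gamma^2S)$. Put $2\tau=\gamma^{-2}-1$, and let $a$ be $\gamma^2$ times the minimizing profile of $\Pi^\gamma$ at $\nu'$. Then $a$ minimizes $\Psi_{\nu'}(s)+2\tau\,\mathbb Es$. Let $a'$ minimize $\Psi_{\nu'}(s)+\tau\,\mathbb Es$.

The argument for (7) shows that $\tau\,\mathbb E(a-a')_+\le0$, so $a\le a'$. The two stationarity equations then give $\nu'/a\ge\nu'/a'+\tau$. Hence $a'-a\ge\tau a^2/\nu'$. By part (a) for $\Pi^\gamma$ and Lemma 1(b),
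$$S[a']\succeq S[a]+c_2nI,\qquad c_2=c_2(\gamma)>0.$$
On the other hand, (7) at $\nu$ and the minimality of $a'$ give
$$\tau\,\mathbb E(a'-s_\nu)_+\le(\nu'-\nu)\,\mathbb E\log_+(a'/s_\nu)\le C\eta n .$$
Since $a'\le2n$, Lemma 1(a) shows that $S[a']\preceq S[s_\nu]+c_2nI$ for small $\eta$. Therefore $S[a]\preceq S[s_\nu]$, and
$$r_{\nu'}(\Pi^\gamma)=\gamma^2\,\mathrm{Tr}\,BV_\Pi(S[a])\ge\gamma^2r_\nu(\Pi).$$
Contraction commutes with conditioning, so (d) follows. ∎

### A.4 Decomposition of a Prior (Proof of Lemma 3)

In A.4–A.6, constants may depend on $\zeta$. On $\mathcal S$ we have $V\preceq2I/z$, so $t\le C$ and $\Delta_k\le C$.

By data processing, $D_\theta(k,S)$ increases in $k$ and in $S$. Comparing both $S$ and $S'$ with $S+(S'-S)_+$ gives, for every prior,
$$\mathbb E|D_\theta(k,S)-D_\theta(k',S')|\le C|k-k'|+C\|S-S'\|_*/n .\tag{9}$$
By Lemma 1 and $\|\cdot\|_*\le\sqrt p\,\|\cdot\|_F$, for each $\tau>0$ the set $\{0,\dots,n\}\times\mathcal S$ has a net for which the right side of (9) is at most $\tau n$. The size of the net is bounded by a number $Q(\tau)$ that does not depend on $n$.

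Let $T_1$ list the integers $\lfloor\bar D_\theta/(\tau n)\rfloor$ over the net. They are nonnegative and have means at most $C/\tau$. So $\mathsf H(T_1)$ is bounded in terms of $\tau$.

Let $T$ determine $T_1$. Replacing $\Pi$ by $\Pi_T$ subtracts from $D_\theta$ the conditional mean, given $\theta$, of $\log[\mathbb P(T\mid\mathcal F)/\mathbb P(T)]$. This variable has $L^1$ norm at most $2\mathsf H(T)$. Summing over the net and applying (9) to $\Pi_T$, we get
$$\mathbb E\,\omega(\Pi_T)\le C\tau+CQ(\tau)\mathsf H(T)/n .$$
Let $\tau\to0$ so slowly that $\mathsf H(T_1)=o(\log n)$ and $Q(\tau)\le\sqrt n$. ∎

### A.5 Information in One New Observation

**Lemma 5.** *Let $\mathbb E[u\mid\mathcal F]=0$ and $V=\mathbb Euu^T\preceq CI/n$. Let $w,\epsilon,g$ be independent of each other and of $(u,\mathcal F)$. Suppose that*

(a) $\sup_{\|a\|_2\le1}\mathbb E\big|u^TS[a]u-\mathrm{Tr}\,S[a]V\big|\to0$;

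(b) $\lim_{\chi\downarrow0}\limsup_n\mathbb E\big\|\mathbb E[u\mid\mathcal F,\,u+g/\sqrt{\chi n}]\big\|^2=0$.

*Then*
$$\mathsf h(w^Tu+\epsilon\mid w,\mathcal F)-\mathsf h(\epsilon)\ge\tfrac12\mathbb E\log(1+w^TVw)-o(1).$$

*Proof.* Put $v=w^TVw$ and $\varphi(\xi)=\mathbb E[e^{i\xi w^Tu}\mid w,\mathcal F]$. Fix $\xi\in\mathbb R$ and $m>0$. We first show that
$$\mathbb E\big[|\varphi'(\xi)+\xi v\varphi(\xi)|\,;\ \|w\|^2\le mn\big]\to0 .\tag{10}$$
The left side equals $\mathbb E[a(w)(\varphi'+\xi v\varphi)]$ for some $\mathcal F$-measurable complex function $a$ with $|a|\le1\{\|w\|^2\le mn\}$.

Let $f_l$ be an orthonormal basis of the range of $P_r$, and put $\Sigma_w=\sum_lf_l(w)S[f_l]$. Then $\mathbb E[b(w)\Sigma_w]=S[P_rb]$ for all $b\in L^2$, and $\mathbb E\|\Sigma_wx\|^2\le Mr\|x\|^2$. Define the vector field
$$U_a(x)=\mathbb E_w\big[a(w)(w-i\xi\Sigma_wx)e^{i\xi w^Tx}\big].$$
Bessel's inequality and Lemma 1(a) give $\|U_a(x)\|\le1+\sqrt M|\xi|\|x\|$ for every $r$.

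For fixed $r$, hypothesis (a) gives $u^T\Sigma_wu-\mathrm{Tr}\,\Sigma_wV\to0$ in $L^1$. The dual form of Lemma 1(c) gives
$$\|\mathrm{Tr}\,\Sigma_wV-v\|_2\le Mr^{-1/4}\sqrt n\,\|V\|_F\le Cr^{-1/4}.$$
Consequently,
$$i\,\mathbb E[u^TU_a(u)]=\mathbb E[a(\varphi'+\xi v\varphi)]+O(r^{-1/4})+o(1).\tag{11}$$

Next we show that $U_a(u)$ can be recovered from a very noisy copy of $u$. Put $h=\chi n$ and $\tilde a=a\,e^{\xi^2\|w\|^2/(2h)}$, so that $|\tilde a|\le Q:=e^{\xi^2m/(2\chi)}$. Gaussian integration gives
$$\mathbb E_gU_{\tilde a}(x+g/\sqrt h)=U_a(x)+\frac{\xi^2}h\,\mathbb E_w\big[a\,\Sigma_ww\,e^{i\xi w^Tx}\big].$$
The last expectation has norm at most $\sqrt M\,r$. With $b=\tilde a\,e^{i\xi w^Tx}$, the Jacobian of $U_{\tilde a}$ at $x$ is
$$i\xi\,S[b-P_rb]+\xi^2\,\mathbb E_w[b\,\Sigma_wx\,w^T].$$
By Lemma 1(c) and Bessel's inequality, its Frobenius norm is at most
$$Q\big(|\xi|Mr^{-1/4}\sqrt n+\xi^2\sqrt{Mr}\,\|x\|\big).$$
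Put $\tilde U=U_{\tilde a}(u+g/\sqrt h)$. The Gaussian Poincaré inequality now gives
$$\mathbb E\|\tilde U-U_a(u)\|^2\le CQ^2r^{-1/2}/\chi+o(1).$$
The vector $\tilde U$ is a function of $\mathcal F$ and $u+g/\sqrt h$. Hence
$$|\mathbb E\,u^T\tilde U|^2\le\mathbb E\big\|\mathbb E[u\mid\mathcal F,u+g/\sqrt h]\big\|^2\;\mathbb E\|\tilde U\|^2 .$$
Let $n\to\infty$, then $r\to\infty$, and then $\chi\to0$. The last two displays, hypothesis (b) and (11) prove (10).

Solving the differential equation gives
$$|\varphi(\xi)-e^{-\xi^2v/2}|\le\int_0^{|\xi|}|\varphi'(x)+xv\varphi(x)|\,dx.$$
The integrand has mean at most $C(1+x)$, and $\mathbb P(\|w\|^2>mn)\le M/m$. So $\mathbb E|\varphi(\xi)-e^{-\xi^2v/2}|\to0$ for each $\xi$.

Let $f$ be the conditional density of $w^Tu+\epsilon$ given $(w,\mathcal F)$. By Fourier inversion, its uniform distance from the $\mathcal N(0,1+v)$ density tends to zero in probability. We have $f\le1$, so $-f\log f\ge0$. Since $v$ is tight, Fatou's lemma shows that
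$$\big(\tfrac12\log(1+v)-\mathsf h(f)+\mathsf h(\epsilon)\big)_+\to0\quad\text{in probability}.$$
This variable is at most $\frac12\log(1+v)$, which is uniformly integrable because $\mathbb Ev\le C$. Taking expectations finishes the proof. ∎

### A.6 Mutual Information Formula (Proof of Lemma 4)

Substituting $s=kb$, we must show that
$$G(k,\Lambda)=G^*+o(n),\qquad G^*=\min_{0<b\le1}\big\{G(0,\Lambda+kS[b])+k\,\mathbb E\ell(b)\big\}.$$

**Step 1: the upper bound.** Fix $b$ and put $S_j=\Lambda+\lambda I+(k-j)S[b]$. By (4), the I-MMSE identity and $S[b]\preceq I$,
$$G(j+1,S_{j+1})-G(j,S_j)\le\mathbb E\ell(b)+\tfrac12\big[t(j,S_{j+1})-t(j,S_{j+1}+I)\big].$$
Averaged over $\lambda\in[0,\sqrt n]$, the bracket is $O(n^{-1/2})$. Summing over $j<k$ gives $G(k,\Lambda)\le G^*+O(\sqrt n)$.

**Step 2: fluctuations of the information density.** Let $\iota(j,S)$ be the log-likelihood ratio whose mean given $\theta$ is $D_\theta(j,S)$. We claim that, for $j\le n$ and $S\in\mathcal S$,
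$$\mathbb E\,\mathrm{Var}(\iota(j,S)\mid\theta)\le Cn .\tag{12}$$
Write $Z_S=\theta+S^{-1/2}g$, and let $\hat\theta$ be the posterior mean. The gradient of $\iota$ in $g$ is $S^{1/2}(\theta-\hat\theta)$. Its mean square is $\mathrm{Tr}\,SV\le p$.

Deleting observation $i$ changes $\iota$ by $\log\phi(\epsilon_i)-\log f(e)$. Here $\phi$ is the standard normal density, $e$ is the error in predicting $y_i$ from $w_i$ and the other data, and $f$ is the conditional density of $e$. We have $\mathbb Ee^2\le C$ and
$$0\le-\log f(e)\le|e|+\log_+\frac{\exp(-|e|)}{f(e)},\qquad\mathbb E\,\frac{\exp(-|e|)}{f(e)}\le2 .$$
So the change has bounded second moment. The Efron–Stein and Gaussian Poincaré inequalities give (12).

**Step 3: stable points.** Suppose that $S=\Lambda-\frac z2I+S[a_0]$ with $0\le a_0\le3n$, that $j\le n$, and that
$$t(j,S)-t(j,S+hI)\le C(1+h)/n\qquad\text{for all }h>0 .\tag{13}$$
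We claim that
$$\Delta_j(S)\ge\tfrac12\mathbb E\log(1+w^TV(j,S)w)-o(1).\tag{14}$$
Apply Lemma 5 with $\mathcal F=\mathcal F(j,S)$ and $u=\theta-\mathbb E[\theta\mid\mathcal F]$. The expectation in hypothesis (b) equals $t(j,S)-t(j,S+\chi nI)$, so (13) gives (b).

For hypothesis (a) it suffices to treat $a\ge0$. Put $H=S[a]\preceq\sqrt MI$ and $h=\chi n$ with $\chi\le1$, so that $S+hH\in\mathcal S$. Observe in addition $dY_x=H^{1/2}\theta\,dx+d\mathsf B_x$ for $x\le h$, where $\mathsf B$ is a Brownian motion. Let $\hat\theta_x$ be the running posterior mean. Girsanov's formula (see Venkat and Weissman, 2012) reads
$$\iota(j,S+hH)-\iota(j,S)=\frac12\int_0^h\|\theta-\hat\theta_x\|_H^2\,dx+\int_0^h(\theta-\hat\theta_x)^TH^{1/2}d\mathsf B_x .$$
By (12) and $\omega(\Pi)\to0$, the left side is within $o(n)$ of a constant in $L^1$. The stochastic integral is $O(\sqrt n)$ in $L^2$. By (13), $\mathbb E\|\hat\theta_x-\hat\theta_0\|^2\le C\chi+o(1)$.

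Dividing by $h/2$ shows that $u^THu$ is within $C\sqrt\chi+o(1)$ of a constant in $L^1$. Since $\chi$ is arbitrary, (a) holds, and (14) follows.

**Step 4: the lower bound.** Fix $0<\varepsilon<\zeta^2/M$. For $0\le j\le k$, define
$$W_j=\min_{0<b\le1,\ \lambda\ge-z/2}\Big\{G\big(j,\Lambda+\lambda I+(k-j)S[b]\big)+(k-j)\mathbb E\ell(b)+\frac{\lambda^2}{\varepsilon n}\Big\}.$$
The minimum exists by the argument at the start of A.3. The derivative of $G$ in $\lambda$ lies in $[0,M/\zeta]$. It follows that $W_k\le G(k,\Lambda)$, that $W_0\ge G^*-C\varepsilon n$, and that every minimizer has $-z/2<\lambda\le0$.

Let $(b,\lambda)$ attain $W_j$ for some $j\ge1$, and let $S$ be the corresponding matrix. The function $f(h)=G(j,S+hI)$ is concave. Minimality at an interior value of $\lambda$ gives
$$f(h)\ge f(0)+f'(0)h-h^2/(\varepsilon n)\qquad\text{for }h>0.$$
Combining these two facts,
$$f'(h)\ge\frac{f(2h)-f(h)}h\ge f'(0)-\frac{4h}{\varepsilon n}.$$
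Thus $t(j,S)-t(j,S+hI)\le8h/(\varepsilon n)$. In particular, $S+I$ satisfies (13), with a constant depending on $\varepsilon$.

Put $b'=1/(1+w^TV(j,S+I)w)$. Monotonicity of $V$ and $\Delta$, followed by (14) and the equality case in (4), gives
$$\begin{aligned}G(j-1,S+S[b'])&=G(j,S+S[b'])-\Delta_{j-1}(S+S[b'])\\&\le G(j,S)+\tfrac12\mathrm{Tr}\,S[b']V(j,S)-\Delta_j(S+I)\\&\le G(j,S)-\mathbb E\ell(b')+o(1).\end{aligned}$$
Use $\lambda$ and $((k-j)b+b')/(k-j+1)$ as a competitor for $W_{j-1}$. Convexity of $\ell$ gives $W_{j-1}\le W_j+o(1)$, uniformly in $j$. Hence $G(k,\Lambda)\ge G^*-C\varepsilon n-o(n)$, and $\varepsilon$ is arbitrary. ∎

### A.7 Approximate Linear Constraints (Proof of Corollary 1)

**Uniqueness.** Let $\mathcal T(S)$ be the right side of (3). The map $\mathcal T$ is increasing. For $\lambda>1$ we have $V_\Gamma(\lambda S)\succeq V_\Gamma(S)/\lambda$, so $\mathcal T(\lambda S)\prec\lambda\mathcal T(S)$. For positive definite $S$ and $S'$ it follows that
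$$S\preceq\mathcal T(S)\ \text{ and }\ \mathcal T(S')\preceq S'\quad\Longrightarrow\quad S\preceq S' .\tag{15}$$
Indeed, let $\lambda$ be minimal with $S\preceq\lambda S'$. If $\lambda>1$, then $S\preceq\mathcal T(\lambda S')\prec\lambda S'$, a contradiction. Uniqueness follows from (15).

**Existence.** Let $\Pi_{\Gamma,\tau}$ be the Gaussian prior under which $A\beta-\mathbf c\sim\mathcal N(0,\Gamma)$ and the component of $\beta$ in $\ker A$ is independent with covariance $\tau I$. After enlarging $M$, it belongs to $\mathcal P$. As $\tau\to\infty$, its posterior covariance increases to $V_\Gamma(S)$, locally uniformly in $S$. By (1) and Lemma 2(a), its matrices $S[s_n]$ have positive definite limit points, and these solve (3). So $S_\Gamma$ exists, and $r_n(\Pi_{\Gamma,\tau})\to\mathrm{Tr}\,V_\Gamma(S_\Gamma)$.

**Upper bound.** For a prior $\Pi$ on $K$, put $\Gamma=\mathbb E(A\beta-\mathbf c)(A\beta-\mathbf c)^T$, so that $\mathrm{Tr}\,\Gamma\le\delta^2$. The linear estimator
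$$Z_S-S^{-1}A^T(AS^{-1}A^T+\Gamma)^{-1}(AZ_S-\mathbf c)$$
has error matrix $V_\Gamma(S)$. Hence $V_\Pi\preceq V_\Gamma$. By (1) and (15), $S[s_n]\succeq S_\Gamma$. Therefore $r_n(\Pi)\le\mathrm{Tr}\,V_\Gamma(S_\Gamma)$.

**Lower bound.** Fix $\Gamma$. Obtain $\Gamma'$ by setting to zero the eigenvalues above $n^{-1/2}$ and multiplying the others by $1-n^{-1/8}$. Put $\Pi=\Pi_{\Gamma,\tau}$ and $\Pi'=\Pi_{\Gamma',\tau}$. Chebyshev's inequality gives $\Pi'(K)\to1$.

Work in whitened coordinates. Let $c_1nI\preceq S\preceq nI$, $0\preceq H\preceq I$, and $F\subset K$ with $\Pi'(F)\ge1/(2n)$. Uniformly in these choices and in $\tau$,
$$\mathrm{Tr}\,HV_{\Pi'(\cdot\mid F)}(S)=\mathrm{Tr}\,HV_{\Pi'}(S)+o(1)=\mathrm{Tr}\,HV_\Pi(S)+o(1).\tag{16}$$
For the second equality, the two matrices have norm $O(1/n)$. They differ by a perturbation of rank $O(\sqrt n)$ and a relative error $O(n^{-1/8})$.

For the first equality, the posterior under $\Pi'$ is Gaussian with covariance of norm $O(1/n)$. By Gaussian concentration, the error $\|\hat\theta-\theta\|_H$ of any estimator is within $n^{-1/4}$ of its conditional root mean square, except with probability $2e^{-c\sqrt n}$. That root mean square is at least $(\mathrm{Tr}\,HV_{\Pi'})^{1/2}$, with equality for the posterior mean. Conditioning on $F$ multiplies the exceptional probability by at most $2n$, and the error of the posterior mean has bounded fourth moment. This proves (16).

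By (16) and the I-MMSE identity, $\mathcal I_{\Pi'(\cdot\mid F)}-\mathcal I_\Pi$ is constant up to $o(n)$ on this range of $S$. So the minimizer of $\Psi_{(1-\eta)n}$ for $\Pi'(\cdot\mid F)$ is within $o(n)$ of minimizing the same potential for $\Pi$. Lemma 2(c) and (16) give
$$r_{(1-\eta)n}(\Pi'(\cdot\mid F))\ge r_n(\Pi)-o(1).$$
Use the prior $\Pi'(\cdot\mid K)$ in (2) and let $\tau\to\infty$. This yields $\rho_{(1-\eta)n}(K)\ge\mathrm{Tr}\,V_\Gamma(S_\Gamma)-o(1)$. Lemma 2(d) and Theorem 1 finish the proof. ∎

### A.8 Box Constraints (Proof of Corollary 2)

Take any sequence of priors on $K$, with $p/\nu\to\alpha'$. Pass to a subsequence along which $r_\nu(\Pi)\to t$ and, by Helly's theorem, $\mathrm{Tr}\,V_\Pi(p\lambda I)\to m(\lambda)$ for all $\lambda>0$.

The matrix $V=V_\Pi(S[s_\nu])$ has norm $O(1/n)$, so $X^TVX-\xi^2t\to0$ in $L^1$. By (1) and the bound in Lemma 1(a), $S[s_\nu]=\nu\psi(t)I+o(n)$ in operator norm. The same holds with $t'$ in place of $t$ for each competitor $s=\nu/(\sigma^2+t'\|X\|^2/p)$.

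Parametrize this family by $\lambda=\psi(t')/\alpha'$. The limit of $\Psi_\nu/p$, up to an additive constant, has derivative $m(\lambda)-t'$ in $\lambda$. Hence $\psi(t)/\alpha'$ minimizes $\Phi_{m,\alpha'}$. Note also that every minimizer of $\Phi_{m_\mu,\alpha'}$ satisfies $m_\mu(\lambda)=\psi^{-1}(\alpha'\lambda)$.

**Upper bound.** Take $\nu=n$. Let $\mu$ be a subsequential weak limit of the average of the laws of the coordinates $\sqrt p\,\beta_j$. Coordinatewise estimation shows that $m\le m_\mu$, so $\Phi_{m_\mu,\alpha}-\Phi_{m,\alpha}$ is nondecreasing. Therefore $\Phi_{m_\mu,\alpha}$ has a minimizer $\lambda\le\psi(t)/\alpha$. At that minimizer, $m_\mu(\lambda)=\psi^{-1}(\alpha\lambda)\ge t$.

**Lower bound.** Take $\nu=(1-\eta)n$, and let $\Pi$ make the $\sqrt p\,\beta_j$ independent with law $\mu$. Then $D_\theta(0,p\lambda I)$ is a sum of $p$ independent bounded terms. By Hoeffding's inequality, conditioning on a set $F$ of mass at least $1/n$ changes its mean by $O(\sqrt{n\log n})$. That conditional mean differs from $\mathcal I_{\Pi(\cdot\mid F)}(p\lambda I)$ by at most $\log n$. So the conditioned priors also have $m=m_\mu$.

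The derivative $\partial_\lambda\Phi_{m_\mu,\alpha'}$ is strictly increasing in $\alpha'$. Hence every minimizer at $\alpha'=\alpha/(1-\eta)$ is at most every minimizer $\lambda$ at $\alpha$. This gives $\liminf\rho_{(1-\eta)n}(K)\ge m_\mu(\lambda)$. Lemma 2(d) and Theorem 1 finish the proof. ∎

## B Additional Information

### B.1 Verification of the Assumptions

The designs of Sankaranarayanan et al. (2025) have a well conditioned $\Sigma$. They also have either independent standardized entries with bounded higher moments, or Gaussian concentration of Lipschitz functions. Both cases give Assumption 2 and
$$\sup_{0\preceq H\preceq I}\mathbb E|w^THw-\mathrm{Tr}\,H|=O(\sqrt p).\tag{17}$$
In the first case, (17) is a variance computation. In the second, it follows from concentration of $\|H^{1/2}w\|$.

We show that Assumption 2 and (17) imply $\mathbb P(\mathcal E)\to1$, for large enough $M$, when $\limsup d/n<\kappa'<\kappa$. Split the first $\lfloor\kappa n\rfloor$ rows into a block of $\lfloor\kappa'n\rfloor$ rows and a second block of $k$ rows.

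Yaskov (2016, Theorem 3.3) shows that weak concentration of quadratic forms, as in (17), implies the Marchenko–Pastur law for every projection of proportional rank. Apply this along subsequences on which $d/n$ converges. With probability tending to one, it gives a subspace $L_0\subset L$ of dimension $o(n)$ such that the first block satisfies
$$\sum_i(w_i^Tv)^2\ge cn\,\mathrm{dist}(v,L_0)^2\qquad\text{for all }v\in L.$$
If $d=o(n)$, take $L_0=L$.

Put $f(x)=\min(|x|,1)$. By the Paley–Zygmund inequality, $\mathbb Ef(w^Tv)\ge c'$ whenever $\|v\|\ge1/2$. Consider a ball of radius $\tau$ in a $j$-dimensional subspace that is independent of the second block. By symmetrization, contraction and bounded differences, the average of $f(w_i^Tv)$ over that block is within $4\tau\sqrt{j/k}+o_{\mathbb P}(1)$ of its mean, uniformly on the ball.

Apply this to the unit ball of $L_0$ and to the ball of radius $\tau$ in $L$. Since $f$ is subadditive, the average is at least $c'-C\tau-o_{\mathbb P}(1)$ for every unit vector $v\in L$ within distance $\tau$ of $L_0$. The first block controls all other unit vectors. A small fixed $\tau$ proves the claim.

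Without (17), the same deviation bound applied to the unit ball of $L$ shows that $\mathbb P(\mathcal E)\to1$ under Assumption 2 alone, once $d/n$ is below a constant that depends on the kurtosis bound and on $\kappa$.
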